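# Mediation Analysis with Mendelian Randomization That Is Valid Conditional on Instrument Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Mendelian randomization (MR) can separate the direct effect of an exposure from its mediated effect using summary data from three genome-wide association studies (GWAS). The main theorem of Lyu, Wu, Ma and Wang (2023) states that their MAGIC estimator is asymptotically normal conditional on the selected instruments. We show that this conditional statement can fail under its own assumptions, and we determine exactly when it holds. We then construct a weighted estimator that satisfies a stronger statement under weaker assumptions: a Berry–Esseen bound for every realization of the selected sets, covering weak and nearly collinear instruments. The estimator has one tuning probability. At one extreme it uses the original instrument sets. At the other it pools them, and its asymptotic covariance never exceeds that of MAGIC. Finally, we bound the power of all conditionally valid tests. In a benchmark model, the weighted estimator attains this bound as the exposure instruments become strong.

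## 1 Introduction

### 1.1 Background and contribution

Mediation analysis asks how much of the effect of an exposure on an outcome is transmitted by a third trait. MR addresses this question under unmeasured confounding by using genetic variants (SNPs) as instruments. The instruments are usually chosen from the same data that are used for estimation. Analysts may also inspect the chosen sets, for example by pursuing a mediator only if it shares many instruments with the exposure. Inference that is valid conditional on the selected sets protects against such decisions.

Lyu et al. (2023) proposed MAGIC, which uses separate randomized instrument sets for the exposure and the mediator. It corrects the winner's curse, the loser's curse and measurement error. Their Theorem 1 asserts that the three estimated effects are jointly normal conditional on both sets. This manuscript corrects and strengthens that theorem.

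We first identify a further source of bias, which we call the *pleiotropy curse*. Whether a SNP is selected for the mediator depends on its pleiotropic effect on the mediator. That effect is also the error term of the exposure–mediator equation, so the equation is no longer centered after selection. Theorem 2 gives a necessary and sufficient condition for MAGIC to be conditionally normal. The condition can fail even with identically distributed Gaussian pleiotropy. The unconditional normal limit remains correct.

As for methodology, we propose a weighted estimator, W-MAGIC, whose equations are exactly centered given the selected sets. It needs no model for the pleiotropic effects. A tuning probability $\epsilon\in[0,1]$ controls how many exposure instruments are added to the mediator set, and $\epsilon=0$ gives the sets of Lyu et al.

As for theory, Theorem 1 gives a finite-sample conditional normal approximation for the studentized estimator. Its error vanishes under the assumptions of Lyu et al., which require the exposure strength and the mediator-specific strength of $p$ candidate SNPs to have a common order of at least $p$. For pleiotropy with bounded fourth moments, it suffices that both strengths grow faster than $\sqrt p$ and that no instrument dominates. Their orders may differ, and no eigenvalue condition is needed.

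We also determine the cost of conditioning. With $\epsilon=1$, W-MAGIC is at least as efficient as MAGIC for every data-generating process (Theorem 3). With $\epsilon=0$, its variance for the exposure–mediator effect can be exponentially large in the squared selection threshold. Theorem 4 shows that no conditionally valid procedure avoids this loss.

### 1.2 Existing literature

Randomized instrument selection with Rao–Blackwellization is due to Ma, Wang and Wu (2023). Lyu et al. (2023), the closest work to ours, extended it to unselected SNPs and to mediation. We use their corrected associations and start from their estimating equations. Liu et al. (2026) treat sample overlap and weak instruments for a single exposure, using the Gaussian representation that also gives our moment bounds. In single-exposure MR, selection does not depend on the pleiotropic error, so the pleiotropy curse does not arise.

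The $\sqrt p$ strength threshold is known from Ye, Shao and Kang (2021). Wu, Kang and Ye (2024) obtained it for multivariable MR with unequal strengths, without conditioning on selection. We do not claim the threshold itself as new.

Conditioning on selection follows Fithian, Sun and Taylor (2014) and Tian and Taylor (2018). Our weights apply the idea of Horvitz and Thompson (1952), a classical remedy for outcome-dependent sampling (Hausman and Wise, 1981). Enlarging the mediator set at random is a one-sided form of randomized response (Warner, 1965). The proofs use an inequality of Shao and Zhang (2022) and the method of least favorable submodels (van der Vaart, 1998, Chapters 15 and 25).

## 2 Method

### 2.1 Framework overview

For SNPs $j=1,\dots,p$, the associations with the exposure, mediator and outcome satisfy

$$\beta_{M_j}=\tau_X\beta_{X_j}+\delta_j,\qquad \beta_{Y_j}=\theta\beta_{X_j}+\tau_Y\beta_{M_j}+\alpha_j .$$

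The targets are $\gamma=(\theta,\tau_Y,\tau_X)^\top$ and the mediation effect $\tau_X\tau_Y$. The $\beta_{X_j}$ are nonrandom. All parameters may depend on $p$, and $\gamma$ stays bounded. We measure associations in units of the common order of the standard errors, which Lyu et al. call $\nu$. This rescaling changes none of the estimators.

**Assumption 1 (Estimated associations).** *Given the pleiotropic effects, the GWAS estimates*

$$x_j\sim\mathcal N(\beta_{X_j},\sigma_{X_j}^2),\quad m_j\sim\mathcal N(\beta_{M_j},\sigma_{M_j}^2),\quad y_j\sim\mathcal N(\beta_{Y_j},\sigma_{Y_j}^2)$$

*are mutually independent. The standard errors are known and lie in a fixed compact subset of $(0,\infty)$.*

**Assumption 2 (Balanced pleiotropy).** *The $\alpha_j$ and $\delta_j$ are mutually independent, with mean zero and finite fourth moments. Their laws may vary with $j$.*

Fix $\lambda,\eta>0$ and draw independent $Z_j,Z_j'\sim\mathcal N(0,\eta^2)$. The selected sets $\mathcal S_{\mathtt x}$ and $\mathcal S_{\mathtt m}$ have indicators

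$$a_j=\mathbf 1\{|x_j/\sigma_{X_j}+Z_j|>\lambda\},\qquad s_j=\mathbf 1\{|m_j/\sigma_{M_j}+Z_j'|>\lambda\}.$$

With $x_j^\circ=x_j-\sigma_{X_j}Z_j/\eta^2$, put

$$\tilde x_j=\mathbb E[x_j^\circ\mid x_j,a_j],\qquad Q_{X_j}=\mathbb E[(x_j^\circ)^2\mid x_j,a_j]-\sigma_{X_j}^2(1+\eta^{-2}).$$

Define $\tilde m_j$ and $Q_{M_j}$ in the same way from $(m_j,Z_j',s_j)$. These are truncated normal moments. In the notation of Lyu et al., $\tilde x_j=\hat\beta_{X_j,\mathtt{bc}}$ and $Q_{X_j}=\hat\beta_{X_j,\mathtt{bc}}^2-\hat\varsigma_{X_j}$.

MAGIC is built from

$$N_j=\begin{bmatrix}a_j\tilde x_jy_j/\sigma_{Y_j}^2\\ s_j\tilde m_jy_j/\sigma_{Y_j}^2\\ a_j\tilde x_j\tilde m_j/\sigma_{M_j}^2\end{bmatrix},\qquad
M_j=\begin{bmatrix}a_jQ_{X_j}/\sigma_{Y_j}^2&a_j\tilde x_j\tilde m_j/\sigma_{Y_j}^2&0\\ s_j\tilde x_j\tilde m_j/\sigma_{Y_j}^2&s_jQ_{M_j}/\sigma_{Y_j}^2&0\\0&0&a_jQ_{X_j}/\sigma_{M_j}^2\end{bmatrix}.$$

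Writing $\hat{\mathsf M}=\sum_jM_j$ and $\hat U_j=N_j-M_j\hat\gamma$, its estimate, covariance estimate and studentized error are

$$\hat\gamma=\hat{\mathsf M}^{-1}\sum_jN_j,\qquad \hat{\mathsf V}=\hat{\mathsf M}^{-1}\Big(\sum_j\hat U_j\hat U_j^\top\Big)\hat{\mathsf M}^{-\top},\qquad T=\hat{\mathsf V}^{-1/2}(\hat\gamma-\gamma).\tag{1}$$

A studentized statistic is set to zero if a required inverse does not exist.

### 2.2 The challenge raised by selecting on the mediator

Let $U_j=N_j-M_j\gamma$. Lemma 1 below shows that

$$\mathbb E[U_j\mid\mathcal S_{\mathtt x},\mathcal S_{\mathtt m}]=(0,0,\bar U_j)^\top,\qquad \bar U_j=a_j\beta_{X_j}\mathbb E[\delta_j\mid s_j]/\sigma_{M_j}^2.\tag{2}$$

The correction makes $\tilde m_j$ unbiased for the realized $\beta_{M_j}$, but selection also changes the law of $\beta_{M_j}$. Suppose that $\tau_X\beta_{X_j}>0$ and $\delta_j$ is Gaussian. Then selected SNPs tend to have $\delta_j>0$, and unselected SNPs tend to have $\delta_j<0$.

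The $\bar U_j$ average to zero over the selection, so they do not affect unconditional coverage. Given the selection, their sum is a bias that can have the same order as the standard error.

### 2.3 Proposed method: W-MAGIC

Choose $\epsilon\in[0,1]$ and draw independent $B_j\sim\text{Bernoulli}(\epsilon)$. Let $\mathcal S_{\mathtt m}^\epsilon$ have indicators $s_j^\epsilon=\max(s_j,a_jB_j)$. The selected sets of W-MAGIC are

$$\mathcal S^\epsilon=(\mathcal S_{\mathtt x},\mathcal S_{\mathtt m}^\epsilon).$$

Thus $\mathcal S^0=(\mathcal S_{\mathtt x},\mathcal S_{\mathtt m})$ and $\mathcal S^1=(\mathcal S_{\mathtt x},\mathcal S_{\mathtt x}\cup\mathcal S_{\mathtt m})$. The union of the two sets does not depend on $\epsilon$.

Define

$$q_j=\Phi\Big(\frac{m_j/\sigma_{M_j}-\lambda}{\eta}\Big)+\Phi\Big(\frac{-m_j/\sigma_{M_j}-\lambda}{\eta}\Big),\qquad w_j=\frac{s_j^\epsilon}{q_j+\epsilon a_j(1-q_j)}.$$

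Here $q_j=\mathbb P(s_j=1\mid m_j)$, and $w_j$ is the inverse probability weight for membership in $\mathcal S_{\mathtt m}^\epsilon$. We form $(N_j^\epsilon,M_j^\epsilon)$ in two steps.

1. Evaluate the first two rows of $(N_j,M_j)$ once with $s_j=1$ and once with $s_j=0$, including inside $\tilde m_j$ and $Q_{M_j}$. Average the two versions with weights $w_jq_j$ and $1-w_jq_j$.
2. In the third row, set
$$N_{j,3}^\epsilon=w_ja_j\tilde x_jm_j/\sigma_{M_j}^2,\qquad M_{j,33}^\epsilon=w_ja_jQ_{X_j}/\sigma_{M_j}^2 .$$

The second step uses the uncorrected $m_j$. The weight undoes the effect of selection on its sampling error and on $\delta_j$ together.

Formula (1) now gives $\hat\gamma^\epsilon$, $\hat{\mathsf V}^\epsilon$ and $T^\epsilon$. The estimates depend only on the GWAS data and $\mathcal S^\epsilon$. When $\epsilon=0$, the estimates of $\theta$ and $\tau_Y$ are those of MAGIC.

## 3 Theoretical investigation

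We first establish conditional unbiasedness and describe our regularity condition. We then give the normal approximation, followed by the efficiency results. All proofs are in the Supplementary Material below.

### 3.1 Notations and assumptions

Norms are Euclidean or Frobenius, and matrix comparisons use the positive semidefinite order. Constants $c,C>0$, including those implicit in $\asymp$, may depend on $\lambda$, $\eta$ and the bounds in the assumptions. They do not depend on $p$, $j$ or $\epsilon$.

For a statistic $T$ and selected sets $\mathcal S$, let

$$\mathrm d(T\mid\mathcal S)=\sup_{\mathcal C\text{ convex}}\big|\mathbb P(T\in\mathcal C\mid\mathcal S)-\mathbb P(\mathcal N(0,\mathsf I)\in\mathcal C)\big|.$$

We call $T$ *conditionally normal given* $\mathcal S$ if this distance tends to zero in probability as $p\to\infty$.

Let $\mathsf M=\sum_j\mathbb EM_j$, $\mathsf U=\sum_j\mathbb EU_jU_j^\top$ and $\mathsf V=\mathsf M^{-1}\mathsf U\mathsf M^{-\top}$. Define the Lyapunov-type ratio $\mathsf L$ by

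$$\mathsf L^2=\sum_j\mathbb E\|\mathsf U^{-1/2}U_j\|^4+\sum_j\mathbb E\|\mathsf U^{-1/2}M_j\mathsf V^{1/2}\|^2,\tag{3}$$

with $\mathsf L=\infty$ if an inverse does not exist. A superscript $\epsilon$ denotes the same quantities for W-MAGIC. We write $\mathsf L(\mathcal S^\epsilon)$ for $\mathsf L^\epsilon$ with every expectation taken conditional on $\mathcal S^\epsilon$.

**Lemma 1.** *Under Assumptions 1 and 2, equation (2) holds, and $\mathbb E[U_j^\epsilon\mid\mathcal S^\epsilon]=0$ for every $\epsilon\in[0,1]$.*

**Assumption 3 (Strength and no dominating instrument).** $\mathsf L\to0$.

To interpret this assumption, define the total strengths $\mathsf A=\sum_j\beta_{X_j}^2$ and $\mathsf D=\sum_j\mathbb E\delta_j^2$. Because $\lambda$ is fixed, both selected sets have size of order $p$. Assumptions 2–5 of Lyu et al. therefore imply the following, for some sequence $\kappa\ge c$:

- (a) $\sum_ja_j\beta_{X_j}^2$ and $\sum_js_j\delta_j^2$ have exact order $p\kappa$ in probability;
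- (b) $\mathbb E\alpha_j^4+\mathbb E\delta_j^4\le C\kappa^2$;
- (c) $\max_ja_j\beta_{X_j}^2/\sum_ja_j\beta_{X_j}^2\to0$ in probability;
- (d) $\sum_j\mathbb E[U_jU_j^\top\mid\mathcal S^0]\succeq cp\kappa^2\mathsf I$ with probability tending to one.

**Lemma 2.** *Let Assumptions 1 and 2 hold.*

1. *Under (a)–(d), for large $p$, $\mathsf L^2\le C\sum_j\beta_{X_j}^4/\mathsf A^2$, and this bound tends to zero.*
2. *If $\mathbb E\alpha_j^4+\mathbb E\delta_j^4\le C$ for all $j$, and $\mathsf A,\mathsf D>0$, then*
$$\mathsf L^2\le C\Big(\frac{\sum_j\beta_{X_j}^4}{\mathsf A^2}+\frac p{\mathsf A^2}+\frac p{\mathsf D^2}\Big).$$

By part 1, the assumptions of Lyu et al. imply ours. By part 2, the converse is false. The average strengths $\mathsf A/p$ and $\mathsf D/p$ may tend to zero. The ratio $\mathsf A/\mathsf D$ may also diverge arbitrarily fast, which allows nearly collinear exposure and mediator associations.

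### 3.2 Conditional normality with an estimated variance

Our main result is the following.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\epsilon\in[0,1]$.*

1. *There is an absolute constant $C_0$ such that, for every $p$ and every possible realization of the selected sets,*
$$\mathrm d(T^\epsilon\mid\mathcal S^\epsilon)\le C_0\,\mathsf L(\mathcal S^\epsilon).$$
2. *We have $\mathbb E\,\mathrm d(T^\epsilon\mid\mathcal S^\epsilon)\le C\mathsf L$. Hence, under Assumption 3 and conditional on the selected sets,*
$$(\hat{\mathsf V}^\epsilon)^{-1/2}(\hat\gamma^\epsilon-\gamma)\xrightarrow{\ \mathrm d\ }\mathcal N(0,\mathsf I).$$

At $\epsilon=0$, the conditioning is exactly that of Theorem 1 of Lyu et al. Under their assumptions, the error is $O(p^{-1/2})$ when the exposure associations have comparable sizes. Part 1 applies however unlikely the observed selection was. The first part of the next result makes this explicit for $\tau_X$.

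**Corollary 1.** *Let Assumptions 1 and 2 hold.*

1. *Suppose $\mathbb E\delta_j^4\le C$ for all $j$, and let $\mathcal O=\mathcal S_{\mathtt x}\cap\mathcal S_{\mathtt m}^\epsilon$. For every realization with $\sum_{j\in\mathcal O}\beta_{X_j}^2>0$,*
$$\mathrm d\Big(\frac{\hat\tau_X^\epsilon-\tau_X}{(\hat{\mathsf V}^\epsilon_{33})^{1/2}}\ \Big|\ \mathcal S^\epsilon\Big)\le C\,\frac{\{\sum_{j\in\mathcal O}(1+\beta_{X_j}^4)\}^{1/2}}{\sum_{j\in\mathcal O}\beta_{X_j}^2}.$$
2. *Suppose Assumption 3 holds and $\tau_X^2/\mathsf V_{33}+\tau_Y^2/\mathsf V_{22}\to\infty$. With $\hat{\mathsf c}=(0,\hat\tau_X^\epsilon,\hat\tau_Y^\epsilon)^\top$, the statistic*
$$(\hat\tau_X^\epsilon\hat\tau_Y^\epsilon-\tau_X\tau_Y)\big/(\hat{\mathsf c}^\top\hat{\mathsf V}^\epsilon\hat{\mathsf c})^{1/2}$$
*is conditionally normal given $\mathcal S^\epsilon$.*

The extra condition in part 2 excludes a shrinking neighborhood of $\tau_X=\tau_Y=0$, where the delta method is known to fail (see Bei and Navjeevan, 2026).

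We next determine what holds for MAGIC itself. Let

$$\rho^2=\sum_j\mathbb E\bar U_j^2\big/\mathsf U_{33}.$$

This is the share of the variance of its third equation that is explained by the selected sets.

**Theorem 2.** *Let Assumptions 1–3 hold.*

1. *$T$ is conditionally normal given $\mathcal S^1$, and hence is asymptotically normal unconditionally.*
2. *$T$ is conditionally normal given $(\mathcal S_{\mathtt x},\mathcal S_{\mathtt m})$ if and only if $\rho\to0$.*
3. *If $\rho\to\rho_*>0$, then the Wald statistic $(\hat\tau_X-\tau_X)/\hat{\mathsf V}_{33}^{1/2}$ and the selection-determined variable $\Xi=\sum_j\bar U_j/(\rho\,\mathsf U_{33}^{1/2})$ converge to a standard bivariate normal pair with correlation $\rho_*$.*

*In particular, suppose that all standard errors equal one, $\beta_{X_j}=b$, $\alpha_j=0$ and $\delta_j\sim\mathcal N(0,\omega^2)$, with fixed parameters and $b\tau_X\omega\ne0$. Then Assumptions 1–5 of Lyu et al. hold, but $T$ is not conditionally normal given $(\mathcal S_{\mathtt x},\mathcal S_{\mathtt m})$.*

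### 3.3 Asymptotic efficiency and the cost of conditioning

Under Assumption 3, $\mathsf V$ and $\mathsf V^\epsilon$ are the asymptotic covariance matrices of MAGIC and W-MAGIC.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $\mathsf A,\mathsf D>0$.*

1. *For every $\epsilon$, the $(\theta,\tau_Y)$ block of $\mathsf V^\epsilon$ is at most that of $\mathsf V$.*
2. *For $\epsilon>0$, $\mathsf V_{33}^\epsilon<\mathsf V_{33}/\epsilon$.*
3. *For $\epsilon=1$, $\mathsf V^\epsilon\preceq\mathsf V$.*

A smaller $\epsilon$ reveals more about which exposure instruments are associated with the mediator, and it increases $\mathsf V_{33}^\epsilon$. We now show that every conditionally valid method faces such a cost.

Consider the benchmark model with unit standard errors, $\beta_{X_j}=b\ne0$, $\alpha_j=0$, and fixed $\theta,\tau_Y$. Fix $\omega>0$ and a null value $\tau_0$, and put $\mu=\tau_0b$.

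- The null class $\mathcal P$ has $\tau_X=\tau_0$. Each $\delta_j$ has mean zero and a density between $1/2$ and $3/2$ times that of $\mathcal N(0,\omega^2)$.
- The law $P_h$ has $\tau_X=\tau_0+h/\sqrt p$ and $\delta_j\sim\mathcal N(0,\omega^2)$.

Every sequence in $\mathcal P$ satisfies the assumptions of Lyu et al. A possibly randomized test $\varphi$ has *conditional level* $\alpha_0\in(0,1)$ if

$$\sup_{P\in\mathcal P}\mathbb E_P\big(\mathbb E_P[\varphi\mid\mathcal S^\epsilon]-\alpha_0\big)_+\to0.\tag{4}$$

The test may be conservative, and it may use the values of $b,\theta,\tau_Y$ and $\omega$.

For one SNP, define its selection status $\chi=(a,s^\epsilon)$ and the residual

$$r=\frac{m+\tau_Y(y-\theta b)}{1+\tau_Y^2}-\mu.$$

For each status $i$ of positive probability, put $\bar q_i(r)=P_0(\chi=i\mid r)$ and $K_i=\mathbb E_{P_0}[r^2/\bar q_i(r)]$. With $1/\infty=0$, let

$$\mathcal I_\epsilon=b^2\sum_i1/K_i.$$

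**Theorem 4.** *In the benchmark model, fix $\epsilon\in[0,1]$ and $h>0$, and let $z_0=\Phi^{-1}(1-\alpha_0)$.*

1. *Every test satisfying (4) has*
$$\limsup_{p\to\infty}\mathbb E_{P_h}\varphi\le\Phi\big(h\sqrt{\mathcal I_\epsilon}-z_0\big).$$
2. *The one-sided W-MAGIC Wald test satisfies (4). Its limiting power is $\Phi(h/\sqrt{\mathsf v_\epsilon}-z_0)$, where $\mathsf v_\epsilon=p\mathsf V_{33}^\epsilon$ is evaluated at $P_0$.*
3. *Suppose $\tau_Y=0$ and $\eta^2<1+\omega^2$. Then*
$$\frac1{\mathcal I_\epsilon}\ge\frac{K(\epsilon)}{b^2},\qquad K(\epsilon)=\mathbb E_{P_0}\Big[\frac{(m-\mu)^2}{\epsilon+(1-\epsilon)q}\Big].$$
*Moreover, $\mathsf v_\epsilon\mathcal I_\epsilon\to1$ as $|b|\to\infty$ with $\mu$ fixed.*

In the limit of part 3, W-MAGIC therefore attains the power bound, including its constant, for every $\epsilon$.

To see the size of the cost, let $\lambda\to\infty$ with $\mu,\omega,\eta$ fixed. We have $q\ge2\Phi(-\lambda/\eta)$ everywhere, and $q\le2\Phi((1-\lambda)/\eta)$ when $|m|\le1$. These bounds give the first relation below, and dominated convergence gives the second:

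$$K(0)=\exp\Big\{(1+o(1))\frac{\lambda^2}{2\eta^2}\Big\},\qquad \frac{K(\epsilon)}{K(1)}\to\frac1\epsilon\quad(\epsilon>0).$$

## 4 Numerical illustration

The numbers in this section are analytic bounds. We use the tuning of Lyu et al., $\lambda=4.06$ and $\eta=0.5$. In the Gaussian benchmark model, take $b=10$, $\tau_X=0.406$, $\tau_Y=0$ and $\omega^2=5$. Then $\mu=\lambda$ and $\pi_{\mathtt x}=\mathbb P(a=1)>0.999$.

**The conditional bias of MAGIC.** Gaussian integration by parts gives

$$\operatorname{Cov}(\delta,s)=5\{\phi(0)-\phi(3.248)\}/2.5>0.79.$$

Equation (S3) below and Jensen's inequality give

$$\mathbb EU_{j,3}^2\le\pi_{\mathtt x}(105\cdot10+0.406^2\cdot550)<1141\,\pi_{\mathtt x}.$$

Since $\mathbb E\bar U_j^2=\pi_{\mathtt x}b^2\operatorname{Cov}(\delta,s)^2/\operatorname{Var}(s)$, we obtain $\rho>0.46$.

Here $\Xi$ is the standardized excess overlap $|\mathcal S_{\mathtt x}\cap\mathcal S_{\mathtt m}|-\mathbb P(s=1)|\mathcal S_{\mathtt x}|$. By Theorem 2, the limiting coverage of the MAGIC interval for $\tau_X$, given $\Xi>\xi$, tends to zero as $\xi\to\infty$.

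**The cost of conditioning on the original sets.** When $|m|\le0.06$, we have $(m-\mu)^2\ge16$ and $q\le2\Phi(-8)<1.25\times10^{-15}$. The density of $m$ exceeds $0.0395$ there. Hence $K(0)>6\times10^{13}$ and $1/\mathcal I_0>6\times10^{11}$.

MAGIC has $p\mathsf V_{33}<0.115$. Asymptotic validity given $(\mathcal S_{\mathtt x},\mathcal S_{\mathtt m})$ therefore costs every procedure a variance factor above $5\times10^{12}$. With $\epsilon=1/2$, the factor for W-MAGIC is below 2. With $\epsilon=1$, it is below 1.

## 5 Conclusion

Selecting instruments for a mediator changes the distribution of pleiotropy, and corrections for the winner's and loser's curses do not undo this change. W-MAGIC removes the resulting bias and satisfies a conditional Berry–Esseen bound under weaker assumptions than those of Lyu et al.

At the usual tuning, conditioning on the original overlap can be too costly to be useful. We therefore recommend $\epsilon=1$, or a moderate $\epsilon$ when the overlap must be inspected. The guarantee then covers decisions based on $\mathcal S^\epsilon$, and it does not cover decisions based on the original overlap.

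Two limitations remain. The constants denoted by $C$ can be very large, and we have not studied finite-sample accuracy by simulation. We have also proved attainment of the power bound only in the limit stated in Theorem 4.

## Supplementary Material

We omit $j$ in calculations for one SNP and write $b=\beta_{X_j}$. A superscript $Y$ denotes the first two coordinates of a vector or the upper $2\times2$ block of a matrix.

### S1 Basic identities and proof of Lemma 1

Put

$$u=\tilde x-b,\quad u'=Q_X-b^2-2bu,\quad v=\tilde m-\beta_M,\quad v'=Q_M-\beta_M^2-2\beta_Mv.$$

The Gaussian variable $x^\circ$ is uncorrelated with $x/\sigma_X+Z$, so it is independent of $a$. Also, $(u,u')$ is the conditional expectation, given $(x,a)$, of

$$\big(x^\circ-b,\ (x^\circ-b)^2-\operatorname{Var}x^\circ\big).$$

The same holds for $(v,v')$ conditional on $\delta$. Given $\mathcal F=\sigma(\delta,\alpha,a,s)$, the pairs $(u,u')$ and $(v,v')$ are therefore independent and centered. By Jensen's inequality, their conditional moments of each fixed order are bounded.

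Let $z=(a\tilde x,s\tilde m)^\top$ and $e=y-\theta b-\tau_Y\beta_M$. The variable $e$ is centered, has variance $\sigma_Y^2+\mathbb E\alpha^2$, and is independent of $(x,Z,m,Z',B,\delta)$. For $t\in\mathbb R^2$, define

$$\zeta=t_1ab+t_2s\beta_M=\mathbb E[t^\top z\mid\mathcal F],\qquad n(t)=\begin{bmatrix}\zeta u+t_1au'+t_2suv\\ \zeta v+t_1auv+t_2sv'\end{bmatrix}.$$

Then $\mathbb E[n(t)\mid\mathcal F]=0$, and $\mathbb E\|n(t)\|^k\le C(\mathbb E|\zeta|^k+\|t\|^k)$ for $k=2,4$. Direct expansion gives

$$\sigma_Y^2\,t^\top M^Y=(t^\top z)(b,\beta_M)+n(t)^\top,\tag{S1}$$

$$\sigma_Y^2\,t^\top U^Y=(t^\top z)e-(\theta,\tau_Y)\,n(t),\tag{S2}$$

$$\sigma_M^2U_3=a\{\tilde x(\delta+v)-\tau_X(bu+u')\}.\tag{S3}$$

Equations (S2) and (S3) prove (2).

Let $\mathcal D=\sigma(x,Z,m,y,s^\epsilon,\delta,\alpha)$. Bayes' rule gives $\mathbb P(s=1\mid\mathcal D)=wq$. Hence

$$U^{\epsilon,Y}=\mathbb E[U^Y\mid\mathcal D],\qquad M^{\epsilon,Y}=\mathbb E[M^Y\mid\mathcal D].\tag{S4}$$

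The pair $(a,s^\epsilon)$ is $\mathcal D$-measurable and is a function of $(a,s,B)$. Since $\mathbb E[U^Y\mid a,s,B]=0$, we obtain $\mathbb E[U^{\epsilon,Y}\mid a,s^\epsilon]=0$.

For the third coordinate, $U_3^\epsilon=w\Upsilon$, where

$$\sigma_M^2\Upsilon=a\{\tilde x(m-\tau_Xb)-\tau_X(bu+u')\}.\tag{S5}$$

Because $\mathbb E[w\mid x,Z,m]=1$ and $\mathbb E[\tilde m\mid x,Z,m]=m$,

$$\Upsilon=\mathbb E[U_3^\epsilon\mid x,Z,m]=\mathbb E[U_3\mid x,Z,m].\tag{S6}$$

Thus $\mathbb EU_3^\epsilon=\mathbb E\Upsilon=0$. The variable $U_3^\epsilon$ vanishes unless $(a,s^\epsilon)=(1,1)$, so its mean is zero given every status. Independence across SNPs completes the proof. ∎

### S2 Covariance bounds and proof of Theorem 3

Define

$$\mathsf W=\sum_j(1+\mathbb E\alpha_j^2)\,\mathbb Ez_jz_j^\top,\qquad \mathsf w=\sum_j(1+b_j^2)(1+\mathbb E\delta_j^2).$$

**Lemma S1.** *Under Assumptions 1 and 2:*

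1. *$\mathsf M^\epsilon=\mathsf M$. Moreover, $\mathsf M_{11}\asymp\mathsf M_{33}\asymp\mathsf A$, $\mathsf M_{12}=\tau_X\mathsf M_{11}$ and $\mathsf M_{22}-\tau_X\mathsf M_{21}\ge c\mathsf D$.*
2. *$\mathsf U^\epsilon\asymp\mathsf U\asymp\operatorname{diag}(\mathsf W,\mathsf w)\succeq cp\,\mathsf I$.*
3. *$\mathsf L^\epsilon\le C\mathsf L$.*

*Proof.* For either trait, let $\pi(\beta)$ be the selection probability at true association $\beta$. It is even and increasing in $|\beta|$, with minimum $\pi_0=2\Phi(-\lambda/\sqrt{1+\eta^2})$. The function $f(\beta)=\beta\pi(\beta)$ therefore satisfies the first inequality below. The second follows from Gaussian tails:

$$f'\ge\pi_0,\qquad \sup_\beta\beta^4\{1-\pi(\beta)\}\le C.\tag{S7}$$

*Part 1.* The equality $\mathsf M^\epsilon=\mathsf M$ follows from (S4) and $\mathbb E[w\mid x,Z,m]=1$. The other claims follow from $\mathbb E[aQ_X]=\pi(b)b^2$, equation (S1), and

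$$\mathbb E[s\beta_M\delta]=\mathbb E[\{f(\tau_Xb+\delta)-f(\tau_Xb)\}\delta]\ge\pi_0\mathbb E\delta^2.$$

*Part 2.* Let $\bar z=\mathbb E[z\mid\mathcal D]$. Differentiate $\mathbb E[a\tilde x]=f(b)$ and $\mathbb E[s\tilde m\mid\delta]=f(\beta_M)$ with respect to the normal means. Since $x-b$ and $m-\beta_M$ are $\mathcal D$-measurable, this gives

$$\mathbb E[t^\top\bar z\,(x-b)]=t_1\sigma_X^2f'(b),\qquad \mathbb E[t^\top\bar z\,(m-\beta_M)]=t_2\sigma_M^2\,\mathbb Ef'(\beta_M).$$

By Cauchy–Schwarz and (S7), $\mathbb E(t^\top\bar z)^2\ge c\|t\|^2$.

The variable $s\tilde m-\beta_M=sv-(1-s)\beta_M$ has bounded second moment, so $\mathbb E\|z-\bar z\|^2\le C$. Consequently,

$$\mathbb E(t^\top\bar z)^2\asymp\mathbb E(t^\top z)^2\ge c\|t\|^2,\qquad \mathbb E\|n(t)\|^2\le C\,\mathbb E(t^\top z)^2.$$

Let $|\cdot|_*$ be the seminorm on $\mathbb R^3$ defined by either $\mathsf U$ or $\mathsf U^\epsilon$. In (S2) and in its conditional expectation (S4), the term containing $e$ is uncorrelated with the other term and with the third coordinate. Hence

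$$|(t,t_3)|_*^2\ge c\,t^\top\mathsf Wt,\qquad |(t,0)|_*^2\le C\,t^\top\mathsf Wt.$$

The triangle inequality now gives $|(0,t_3)|_*\le C|(t,t_3)|_*$. Therefore

$$|(t,t_3)|_*^2\asymp t^\top\mathsf Wt+|(0,t_3)|_*^2.$$

We have $\mathbb E[a\tilde x^2]\asymp1+b^2$, so (S5) gives $\mathbb E\Upsilon^2\asymp(1+b^2)(1+\mathbb E\delta^2)$. By (S6), this is a lower bound for the second moments of $U_3$ and $U_3^\epsilon$. Matching upper bounds follow from (S3) and $w\le1/\{2\Phi(-\lambda/\eta)\}$.

*Part 3.* The summands in (3) are expectations of $(U_j^\top\mathsf U^{-1}U_j)^2$ and $\operatorname{tr}(\mathsf U^{-1}M_j\mathsf VM_j^\top)$. These are monotone in $\mathsf U^{-1}$ and $\mathsf V$. By parts 1 and 2, we may use the same block diagonal normalizing matrices for both estimators, at the cost of constants.

For the upper block, apply Jensen's inequality to (S4). For the third coordinate, boundedness of $w$ and (S6) give

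$$\mathbb E(U_3^\epsilon)^4\le C\,\mathbb E\Upsilon^4\le C\,\mathbb EU_3^4,\qquad |M_{33}^\epsilon|\le C|M_{33}|.\qquad∎$$

**Proof of Theorem 3.** The matrix $\mathsf M$ is invertible, block diagonal and common to both estimators. It suffices to compare $\mathsf U^\epsilon$ with $\mathsf U$. Part 1 follows from (S4). For part 2, (S6) gives

$$\mathbb E(U_3^\epsilon)^2=\mathbb E\frac{\Upsilon^2}{\epsilon+(1-\epsilon)q}\le\frac{\mathbb E\Upsilon^2}\epsilon<\frac{\mathbb EU_3^2}\epsilon.$$

The last inequality is strict because $U_3-\Upsilon=a\tilde x(\tilde m-m)/\sigma_M^2$ is not almost surely zero.

For $\epsilon=1$, we have $s^\epsilon=w=1$ whenever $a=1$. Then $U^\epsilon=\mathbb E[U\mid\mathcal D]$ in all three coordinates, which proves part 3. ∎

### S3 Proof of Lemma 2

*Part 1.* The SNP with the largest $b_j^2$ is selected with probability at least $\pi_0$. Condition (c) thus implies $\max_jb_j^2/\mathsf A\to0$, and so $\sum_jb_j^4/\mathsf A^2\to0$.

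By Chebyshev's inequality, $\pi_0\mathsf A/2\le\sum_ja_jb_j^2\le\mathsf A$ with probability tending to one. Hence (a) gives $\mathsf A\asymp p\kappa$. Markov's inequality, (a) and (b) give $\mathsf D\asymp p\kappa$.

Taking expectations in (d) and using Lemma S1 gives $\mathsf U\asymp p\kappa^2\mathsf I$. The entries of $\mathsf M$ are $O(p\kappa)$, while $\det\mathsf M^Y\ge c\mathsf A\mathsf D$ and $\mathsf M_{33}\ge c\mathsf A$. It follows that $\|\mathsf M^{-1}\|\le C/(p\kappa)$ and $\mathsf V\preceq C\mathsf I/p$.

By (S1)–(S3),

$$\mathbb E\|U_j\|^4\le C\kappa^2(\kappa^2+b_j^4),\qquad \mathbb E\|M_j\|^2\le C(\kappa^2+b_j^4).$$

Therefore $\mathsf L^2\le C(1/p+\sum_jb_j^4/\mathsf A^2)$. Finally, $1/p\le\sum_jb_j^4/\mathsf A^2$ by Cauchy–Schwarz.

*Part 2.* As in Lemma S1, the two blocks can be treated separately. We have $\mathsf U_{33}\asymp\mathsf A+p$, $\mathsf M_{33}\asymp\mathsf A$, and $\mathbb EU_3^4+\mathbb EM_{33}^2\le C(1+b^4)$. The third coordinate thus contributes at most $C(p+\sum_jb_j^4)/\mathsf A^2$ to $\mathsf L^2$.

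For the upper block, let

$$J=\begin{bmatrix}1&0\\-\tau_X&1\end{bmatrix},\qquad U_j^*=JU_j^Y,\qquad M_j^*=JM_j^YJ^\top.$$

This transformation leaves (3) unchanged. In (S1), right multiplication by $J^\top$ turns $(b,\beta_M)$ into $(b,\delta)$. The second row of $J$ corresponds to

$$\zeta^*=s\beta_M-\tau_Xab=\delta-(1-s)\beta_M+\tau_X(1-a)b.$$

By (S7), $\mathbb E(\zeta^*)^4\le C$. Equations (S1) and (S2) then give

$$\mathbb E(U_1^*)^4+\mathbb E(M_{11}^*)^2\le C(1+b^4),\qquad \mathbb E(U_2^*)^4+\mathbb E(M_{22}^*)^2\le C,$$

$$\mathbb E(M_{12}^*)^2+\mathbb E(M_{21}^*)^2\le C(1+b^2).$$

In particular, $\mathsf U_{22}^*\le Cp$. Lemma S1 gives $\mathsf U^*\succeq cp\,\mathsf I$ and $\mathsf U_{11}^*\asymp\mathsf A+p$. The triangle inequality argument of that lemma yields $\mathsf U^*\asymp\operatorname{diag}(\mathsf A+p,\,p)$.

Lemma S1 also gives $\mathsf M_{12}^*=0$, $\mathsf M_{11}^*\asymp\mathsf A$ and $\mathsf M_{22}^*\ge c\mathsf D$. The remaining entry is $\mathsf M_{21}^*=\sum_jb_j\mathbb E\zeta_j^*/\sigma_{Y_j}^2$. Since $(\mathbb E\zeta^*)^2\le C\min(1,b^2+\mathbb E\delta^2)$, Cauchy–Schwarz gives

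$$(\mathsf M_{21}^*)^2\le C\mathsf A\min(p,\mathsf A+\mathsf D).$$

Inverting the triangular matrix $\mathsf M^*$, we obtain $\mathsf V_{11}^*\le C(\mathsf A+p)/\mathsf A^2$ and

$$\mathsf V_{22}^*\le\frac C{\mathsf D^2}\Big\{p+\min(p,\mathsf A+\mathsf D)\Big(1+\frac p{\mathsf A}\Big)\Big\}\le C\Big(\frac p{\mathsf D^2}+\frac p{\mathsf A\mathsf D}\Big).$$

Use $\mathsf V^*\preceq2\operatorname{diag}(\mathsf V_{11}^*,\mathsf V_{22}^*)$ and sum the entrywise bounds. The upper block contributes at most

$$C\Big\{\frac{p+\sum_jb_j^4}{\mathsf A^2}+\frac1p+\mathsf V_{22}^*+\frac{(\mathsf A+p)^2}{p\mathsf A^2}\Big\}.$$

This is within the claimed bound. ∎

### S4 A normal approximation for linear estimating equations

We use Theorem 2.1 of Shao and Zhang (2022) in the following form. Let $g_j\in\mathbb R^d$ be a centered function of the $j$th of $p$ independent observations, with $\sum_j\mathbb Eg_jg_j^\top=\mathsf I$, and let $\Gamma=\sum_jg_j$. Suppose a statistic $T'$ satisfies $\|T'-\Gamma\|\le\Delta$. Let $\Delta^{(j)}$ be any function of the observations other than the $j$th. Then the distance over convex sets between the law of $T'$ and $\mathcal N(0,\mathsf I)$ is at most

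$$C_d\Big\{\sum_j\mathbb E\|g_j\|^3+\mathbb E[\|\Gamma\|\Delta]+\sum_j\mathbb E\big[\|g_j\|\,|\Delta-\Delta^{(j)}|\big]\Big\},\tag{S8}$$

where $C_d$ depends only on $d$.

**Lemma S2.** *Let $(N_j,M_j)$ be any independent pairs in dimension $d\le3$ with $\mathbb E[N_j-M_j\gamma]=0$. Define $T$ and $\mathsf L$ by (1) and (3). The distance over convex sets between the law of $T$ and $\mathcal N(0,\mathsf I)$ is at most $C_0\mathsf L$, with $C_0$ absolute.*

*If $\mathsf L\to0$, then $\mathsf V^{-1/2}\hat{\mathsf V}\mathsf V^{-1/2}\to\mathsf I$ in probability. In that case both $T$ and $\mathsf V^{-1/2}(\hat\gamma-\gamma)$ equal $\mathsf V^{-1/2}\mathsf M^{-1}\sum_jU_j+o_p(1)$.*

*Proof.* All constants in this proof are absolute, and we may assume $\mathsf L\le1$. Put

$$g_j=\mathsf V^{-1/2}\mathsf M^{-1}U_j,\qquad H_j=\mathsf V^{-1/2}\mathsf M^{-1}M_j\mathsf V^{1/2},\qquad H=\sum_jH_j.$$

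Then $\sum_j\mathbb Eg_jg_j^\top=\mathbb EH=\mathsf I$. The matrix $\mathsf V^{-1/2}\mathsf M^{-1}\mathsf U^{1/2}$ is orthogonal, so $\mathsf L^2=\sum_j\mathbb E(\|g_j\|^4+\|H_j\|^2)$. Define

$$R=\Big\|\sum_jg_jg_j^\top-\mathsf I\Big\|+\|H-\mathsf I\|+\Big(\sum_j\|H_j\|^2\Big)^{1/2}.$$

By independence, $\mathbb ER^2\le6\mathsf L^2$.

*Linearization.* With $\hat d=\mathsf V^{-1/2}(\hat\gamma-\gamma)$, we have the identities

$$\hat d=H^{-1}\Gamma,\qquad \mathsf V^{-1/2}\hat{\mathsf V}\mathsf V^{-1/2}=H^{-1}\sum_j(g_j-H_j\hat d)(g_j-H_j\hat d)^\top H^{-\top}.$$

Suppose $(1+\|\Gamma\|)R\le c_0$ for a small constant $c_0$. Cauchy–Schwarz then gives

$$\|\hat d-\Gamma\|\le CR\|\Gamma\|,\qquad \|\mathsf V^{-1/2}\hat{\mathsf V}\mathsf V^{-1/2}-\mathsf I\|\le C(1+\|\Gamma\|)R.$$

The matrix $G=\hat{\mathsf V}^{1/2}\mathsf V^{-1/2}$ is a product of positive definite matrices, so its eigenvalues are positive. Its real Schur form $O^\top GO$, with $O$ orthogonal, is triangular with positive diagonal. This form is therefore the Cholesky factor of $O^\top G^\top GO$. The Cholesky map is smooth near $\mathsf I$, which gives $\|G-\mathsf I\|\le C\|G^\top G-\mathsf I\|$.

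Since $G^\top G=\mathsf V^{-1/2}\hat{\mathsf V}\mathsf V^{-1/2}$ and $T=G^{-\top}\hat d$, we conclude that

$$\|T-\Gamma\|\le C_1(1+\|\Gamma\|)^2R.\tag{S9}$$

These bounds prove the assertions for $\mathsf L\to0$.

*Error bound.* Let $\bar\Gamma=\sum_jg_j\mathbf 1\{\|g_j\|\le1\}$. The means of its summands have norms summing to at most $d$. Rosenthal's inequality gives $\mathbb E\|\bar\Gamma\|^8\le C$, also with any one summand omitted. It likewise gives $\mathbb E\|\Gamma\|^4\le C$.

Let $\mathcal E$ be the event that $\max_j\|g_j\|\le1$ and $(1+\|\bar\Gamma\|)R\le c_0$. Markov's inequality gives $\mathbb P(\mathcal E^c)\le C\mathsf L$. By (S9), we may apply (S8) with

$$T'=\Gamma+(T-\Gamma)\mathbf 1_{\mathcal E},\qquad \Delta=C_1(1+\|\bar\Gamma\|)^2R.$$

Hölder's inequality bounds the first two terms of (S8) by $C\mathsf L$.

For the last term, write the first two parts of $R$ as norms of sums of centered terms. Define $R^{(j)}$, $\bar\Gamma^{(j)}$ and $\Delta^{(j)}$ by omitting the $j$th summand everywhere. Then

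$$|R-R^{(j)}|\le R_j:=\|g_j\|^2+\mathbb E\|g_j\|^2+2\|H_j\|+\mathbb E\|H_j\|,$$

$$|\Delta-\Delta^{(j)}|\le C(1+\|\bar\Gamma^{(j)}\|)^2\big(R_j+\|g_j\|R^{(j)}\big).$$

We have $\sum_j\mathbb ER_j^2\le C\mathsf L^2$ and $\mathbb E(R^{(j)})^2\le6\mathsf L^2$. By independence and Cauchy–Schwarz, the last term of (S8) is at most

$$C\sum_j\mathbb E[\|g_j\|R_j]+C\mathsf L\sum_j\mathbb E\|g_j\|^2\le C\mathsf L.$$

Adding $\mathbb P(\mathcal E^c)$ completes the proof. ∎

### S5 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Conditioning on $\mathcal S^\epsilon$ fixes a separate status for each SNP, so the SNPs remain independent. Their estimating functions are centered by Lemma 1. Applying Lemma S2 to the conditional law proves part 1.

For part 2, we may assume $\mathsf L^\epsilon\le1$ by Lemma S1. Define $g_j$ and $H_j$ for W-MAGIC using its unconditional normalization. Put

$$\Sigma_{\mathcal S}=\sum_j\mathbb E[g_jg_j^\top\mid\mathcal S^\epsilon],\qquad H_{\mathcal S}=\sum_j\mathbb E[H_j\mid\mathcal S^\epsilon].$$

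Both are sums of independent terms and have mean $\mathsf I$. Therefore

$$\mathbb E\|\Sigma_{\mathcal S}-\mathsf I\|^2+\mathbb E\|H_{\mathcal S}-\mathsf I\|^2\le(\mathsf L^\epsilon)^2.$$

Outside an event of probability at most $4(\mathsf L^\epsilon)^2$, both deviations are at most $1/2$. The conditional version of $\mathsf U^\epsilon$ is then at least $\mathsf U^\epsilon/2$. The conditional version of $\mathsf V^\epsilon$ is at most $6\mathsf V^\epsilon$, because $H_{\mathcal S}^{-1}\Sigma_{\mathcal S}H_{\mathcal S}^{-\top}\preceq6\mathsf I$. It follows that

$$\mathsf L(\mathcal S^\epsilon)^2\le12\sum_j\mathbb E\big[\|g_j\|^4+\|H_j\|^2\mid\mathcal S^\epsilon\big].$$

Taking expectations gives $\mathbb E\min\{1,\mathsf L(\mathcal S^\epsilon)\}\le C\mathsf L^\epsilon$. Part 1 and Lemma S1 finish the proof. ∎

**Proof of Corollary 1.** The statistic in part 1 depends only on the third equation, whose terms vanish outside $\mathcal O$. For $j\in\mathcal O$, their conditional moments equal their unconditional moments divided by $\mathbb P(j\in\mathcal O)\in[\pi_0^2,1]$. Conditionally, therefore,

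$$\mathbb EM_{33}^\epsilon\asymp b^2,\qquad \mathbb E(U_3^\epsilon)^2\asymp1+b^2,\qquad \mathbb E(U_3^\epsilon)^4+\mathbb E(M_{33}^\epsilon)^2\le C(1+b^4).$$

Lemma S2 with $d=1$ gives the bound.

For part 2, let $\mathsf c=(0,\tau_X,\tau_Y)^\top$. By Lemmas S1 and S2, both

$$\hat\tau_X^\epsilon\hat\tau_Y^\epsilon-\tau_X\tau_Y-\mathsf c^\top(\hat\gamma^\epsilon-\gamma)\qquad\text{and}\qquad\|(\mathsf V^\epsilon)^{1/2}(\hat{\mathsf c}-\mathsf c)\|$$

are $O_p(\sqrt{\mathsf V_{22}\mathsf V_{33}})$. Lemma S1 also gives $\mathsf c^\top\mathsf V^\epsilon\mathsf c\asymp\tau_X^2\mathsf V_{22}+\tau_Y^2\mathsf V_{33}$, which dominates $\mathsf V_{22}\mathsf V_{33}$ by assumption.

The statistic thus equals the inner product of $T^\epsilon$ with a nonrandom unit vector, plus $o_p(1)$. By Markov's inequality, the remainder is also negligible conditionally. Theorem 1 applies. ∎

### S6 Proof of Theorem 2

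*Part 1.* On $\{a=1\}$, the indicator $\max(a,s)$ is constant, and $a$ is independent of $(\delta,s)$. Thus (2) gives $\mathbb E[U_j\mid\mathcal S^1]=0$. The proof of Theorem 1 now applies to MAGIC.

*Part 3.* By Lemma S2, the Wald statistic equals $\sum_jU_{j,3}/\mathsf U_{33}^{1/2}+o_p(1)$. This sum and $\Xi$ have unit variances and covariance $\rho$. By Jensen's inequality,

$$\sum_j\mathbb E\bar U_j^4\le\sum_j\mathbb EU_{j,3}^4\le\mathsf L^2\mathsf U_{33}^2.$$

Lyapunov's theorem gives the joint limit.

*Part 2.* Up to $o_p(1)$, the Wald statistic is the inner product of $T$ with a nonrandom unit vector. If $T$ is conditionally normal given $\mathcal S^0$, the Wald statistic is therefore asymptotically independent of $\Xi$. Part 3, applied along subsequences, forces $\rho\to0$.

Conversely, let $\rho\to0$ and put $\bar g_j=\mathbb E[g_j\mid\mathcal S^0]$, with $g_j$ defined for MAGIC. By (2) and Lemma S1,

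$$\sum_j\mathbb E\|\bar g_j\|^2=(\mathsf U^{-1})_{33}\mathsf U_{33}\rho^2\le C\rho^2.$$

Hence $T=\sum_j(g_j-\bar g_j)+o_p(1)$. Given $\mathcal S^0$, these summands are independent and centered. Their conditional covariances sum to $\mathsf I+o_p(1)$, and their conditional fourth moments sum to $o_p(1)$. Lyapunov's theorem gives the conditional normal limit. Weak convergence to $\mathcal N(0,\mathsf I)$ is uniform over convex sets.

*The example.* We check the assumptions of Lyu et al. with $\kappa=1$. The same check applies to every sequence in $\mathcal P$.

Their Assumptions 1 and 3, on normality and pleiotropic moments, hold by construction. Their Assumption 2, on set sizes and average strengths, follows from Chebyshev's inequality and $\pi\ge\pi_0$. Their Assumption 4, on dominating instruments, holds because $\max_j\beta_{M_j}^2=O_p(\log p)$. Their Assumption 5 is (d), which follows from $\mathsf U\succeq cp\,\mathsf I$ and Chebyshev's inequality.

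In the Gaussian example, put $\mu=\tau_Xb$ and $\bar\omega^2=1+\eta^2+\omega^2$. Integration by parts gives

$$\operatorname{Cov}(\delta,s)=\frac{\omega^2}{\bar\omega}\Big\{\phi\Big(\frac{\lambda-\mu}{\bar\omega}\Big)-\phi\Big(\frac{\lambda+\mu}{\bar\omega}\Big)\Big\}\ne0.$$

The SNPs are identically distributed, so $\rho$ is a positive constant. ∎

### S7 Proof of Theorem 4

*Part 1.* We construct a law close to $P_h$ under which every test satisfying (4) must keep its level.

Given $\beta_M$, the variable $r$ is $\mathcal N(\beta_M-\mu,(1+\tau_Y^2)^{-1})$ and is sufficient for $\beta_M$. The conditional law of the other observed variables given $r$ therefore depends on neither $\delta$ nor $h$. We work in the space $L^2(P_0)$ of functions of $(r,\chi)$, with norm $\|\cdot\|_2$. With $\dot\ell=br/\mathbb Er^2$,

$$\log\frac{dP_h}{dP_0}=\frac h{\sqrt p}\sum_j\dot\ell_j-\frac{h^2}2\|\dot\ell\|_2^2.\tag{S10}$$

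*Step 1: a projection.* Let $\mathcal A$ be the linear space of functions

$$f(r,\chi)=\sum_i\mathbf 1\{\chi=i\}\,\mathbb E[k_i(\delta)\mid r],$$

where each $k_i$ is bounded and satisfies $\mathbb E[\delta k_i(\delta)]=0$. This space contains the constants.

Suppose $\psi\perp\mathcal A$, and put $\Psi_i(\delta)=\mathbb E[\psi(r,i)\bar q_i(r)\mid\delta]$. Then $\mathbb E[\Psi_ik]=0$ for every bounded $k$ with $\mathbb E[\delta k]=0$. A linear functional that vanishes on the kernel of another is a multiple of it. Hence $\Psi_i(\delta)=\vartheta_i\delta$ almost surely, for a constant $\vartheta_i$.

Since $\mathbb E[r\mid\delta]=\delta$, completeness of the normal location family gives $\psi(r,i)\bar q_i(r)=\vartheta_ir$. Thus $\mathcal A^\perp$ is spanned by the orthogonal functions

$$\psi_i=\mathbf 1\{\chi=i\}\,r/\bar q_i(r),\qquad K_i<\infty.$$

They satisfy $\|\psi_i\|_2^2=K_i$ and $\mathbb E[\psi_i\dot\ell]=b$. The squared distance from $\dot\ell$ to $\mathcal A$ is therefore $\mathcal I_\epsilon$.

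Fix $\iota>0$ and choose $f\in\mathcal A$ with

$$d_0:=\|h\dot\ell-f\|_2\le h\sqrt{\mathcal I_\epsilon}+\iota.$$

We may take $\mathbb Ef=0$, since centering does not increase this distance. Let $k_i$ represent $f$, and put $\bar k_i=\mathbb Ek_i(\delta)$.

*Step 2: unobserved labels.* Independently for each SNP, draw a vector $L=(L_i)$ of independent fair signs, one for each status. Given $L$, let $\delta$ have density

$$1+\varkappa\sum_iL_i\{k_i(\delta)-\bar k_i\}$$

relative to $\mathcal N(0,\omega^2)$. For a small fixed $\varkappa>0$, this lies in $[1/2,3/2]$ and defines a law with mean zero. Generate the data with $\tau_X=\tau_0$.

Given all labels, the law of the data belongs to $\mathcal P$. Averaged over the labels, it is $P_0$. Also, $\mathbb E[L_i\mid\delta]=\varkappa\{k_i(\delta)-\bar k_i\}$.

Define the bounded variable $F=\bar k_\chi+L_\chi/\varkappa$. By sufficiency, its conditional mean given the observed variables is $f$. In particular, $\mathbb EF=0$. For large $p$, the product

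$$\Lambda=\prod_j(1+F_j/\sqrt p)$$

is positive, with $\mathbb E\Lambda=1$ and $\mathbb E\Lambda^2\le\exp(\mathbb EF^2)$.

The product $\Lambda$ depends only on the labels and $\mathcal S^\epsilon$. By (4), the bounded variable $(\mathbb E[\varphi\mid\text{labels},\mathcal S^\epsilon]-\alpha_0)_+$ tends to zero in mean. Cauchy–Schwarz then gives

$$\mathbb E[\varphi\Lambda]\le\alpha_0+o(1).$$

*Step 3: comparison with the alternative.* The test does not use the labels. Hence $\mathbb E[\varphi\Lambda]=\mathbb E_{\mathbb Q}\varphi$, where

$$\frac{d\mathbb Q}{dP_0}=\prod_j(1+f_j/\sqrt p).$$

Since $f$ is bounded and centered, the logarithm of this product is $p^{-1/2}\sum_jf_j-\|f\|_2^2/2+o_p(1)$. By (S10) and Le Cam's third lemma, $\log(dP_h/d\mathbb Q)$ converges to $\mathcal N(-d_0^2/2,d_0^2)$ under $\mathbb Q$, and to $\mathcal N(d_0^2/2,d_0^2)$ under $P_h$.

The Neyman–Pearson lemma yields $\limsup\mathbb E_{P_h}\varphi\le\Phi(d_0-z_0)$. Letting $\iota\to0$ proves part 1.

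*Part 2.* Over $\mathcal P$, the bound in part 1 of Corollary 1 is $C/\sqrt{|\mathcal O|}$. Each SNP belongs to $\mathcal O$ independently with probability at least $\pi_0^2$, so (4) holds.

Under $P_h$, Lemma 2 gives $\mathsf L\to0$, and $p\mathsf V_{33}^\epsilon\to\mathsf v_\epsilon$ by continuity. Lemmas S1 and S2 give the stated power. Comparing it with part 1 shows that $\mathsf v_\epsilon\mathcal I_\epsilon\ge1$.

*Part 3.* Now $r=m-\mu\sim\mathcal N(0,1+\omega^2)$. For a status with $s^\epsilon=0$ and for $|m|>\lambda$,

$$\bar q_i\le1-q\le\exp\{-(|m|-\lambda)^2/(2\eta^2)\}.$$

Since $\eta^2<1+\omega^2$, such a status has $K_i=\infty$. The other two statuses give

$$\mathcal I_\epsilon=b^2\Big\{\frac{\pi_{\mathtt x}}{K(\epsilon)}+\frac{1-\pi_{\mathtt x}}{K(0)}\Big\}\le\frac{b^2}{K(\epsilon)}.$$

Put $\sigma_\circ^2=1+\eta^{-2}$ and $q_0=2\Phi(-\lambda/\eta)$. Apply Minkowski's and Jensen's inequalities to (S5), using the independence of $(x,Z)$ and $m$:

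$$\sqrt{\mathsf v_\epsilon}\le\frac{\sqrt{(b^2+\sigma_\circ^2)K(\epsilon)}+|\mu/b|\sqrt{(b^2\sigma_\circ^2+2\sigma_\circ^4)/q_0}}{\sqrt{\pi_{\mathtt x}}\;b^2}.$$

As $|b|\to\infty$ with $\mu$ fixed, $\pi_{\mathtt x}\to1$ and $K(\epsilon)$ is constant. Hence $\limsup\mathsf v_\epsilon\mathcal I_\epsilon\le1$. Together with part 2, this completes the proof. ∎

## References

Bei, X. and Navjeevan, M. (2026). Inference under first-order degeneracy. arXiv:2602.07377.

Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

Hausman, J. A. and Wise, D. A. (1981). Stratification on endogenous variables and estimation: The Gary income maintenance experiment. In *Structural Analysis of Discrete Data with Econometric Applications*. MIT Press.

Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association* 47, 663–685.

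Liu, X., Su, Y., Zeng, C., Ma, Y., Xu, S., Yin, P. and Wang, P. (2026). Simultaneously accounting for the winner's curse and sample structure in Mendelian randomization: Bivariate rerandomized inverse variance weighted estimator. arXiv:2603.06078.

Lyu, R. Q., Wu, C., Ma, X. and Wang, J. (2023). Mediation analysis with Mendelian randomization and efficient multiple GWAS integration. arXiv:2312.10563.

Ma, X., Wang, J. and Wu, C. (2023). Breaking the winner's curse in Mendelian randomization: Rerandomized inverse variance weighted estimator. *Annals of Statistics* 51, 211–232.

Shao, Q.-M. and Zhang, Z.-S. (2022). Berry–Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms. *Bernoulli* 28, 1548–1576.

Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Annals of Statistics* 46, 679–710.

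van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Warner, S. L. (1965). Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association* 60, 63–69.

Wu, Y., Kang, H. and Ye, T. (2024). A more robust approach to multivariable Mendelian randomization. arXiv:2402.00307.

Ye, T., Shao, J. and Kang, H. (2021). Debiased inverse-variance weighted estimator in two-sample summary-data Mendelian randomization. *Annals of Statistics* 49, 2079–2100.
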